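\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\hit}{hit}
\DeclareMathOperator{\vol}{vol}

\title{The critical initialization radius for black-box\\ pure-state reconstruction under restricted isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence guarantee for Momentum-Inspired Factored Gradient Descent (\texttt{MiFGD}) asks for an initial point within $10^{-3}/\sqrt{\kappa}$ of the unknown pure state, where $\kappa$ is the condition number of the sensing map on rank-two matrices. We determine how far this radius can be enlarged by any algorithm that accesses the map by applying it and its adjoint. For pure states, noiseless data and worst-case maps, the critical radius is $\sqrt{10/\kappa}$, asymptotically in $\kappa$. From radius $\sqrt{\beta/\kappa}$ with $\beta<10$, a new randomized method reaches error $\varepsilon$ with $O_\beta(\kappa\log(2/\varepsilon))$ queries in every dimension $d$. This passes the value $\beta\approx8$ at which spurious stationary points appear. For $\beta>10$ and large $\kappa$, every randomized algorithm needs $\Omega_\beta(\log d)$ queries to halve the initial error. When $\beta$ exceeds an absolute constant and $\kappa\ge7$, the query complexity is $\Theta(d)$, which is exponential in the number of qubits. The lower bounds allow exact arithmetic and unlimited computation. They use specially constructed maps, not Pauli measurements.
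\end{abstract}

\section{Introduction}
Quantum state tomography (QST) estimates an $n$-qubit density matrix, of dimension $d=2^n$, from measurement data. For a pure state, compressed sensing reduces the data to roughly $d$ expectation values \cite{gross}. The usual certificate that these data suffice is the restricted isometry property (RIP) of the sensing map \cite{recht,liu}.

Non-convex methods address the cost of the reconstruction by iterating on a factor of the density matrix \cite{kyr}. Kim, Kollias, Kalev, Wei and Kyrillidis \cite{kim} add momentum to this iteration, which gives \texttt{MiFGD}. Their informal theorem allows any RIP constant $\delta<1$, given a good initial point. Their formal theorem takes $\delta\le1/10$ and quantifies the initialization: for a pure state, the distance must be at most $10^{-3}/\sqrt\kappa$, where $\kappa=\frac{1+\delta}{1-\delta}$.

How good does the initial point have to be? For small $\delta$, other methods need none \cite{cai,zsl}, so the question concerns $\delta$ close to one. There, the factored objective can have spurious stationary points at distance about $\sqrt{8/\kappa}$ from the solution \cite{zz}. This is an obstacle for local search on one objective. It says nothing about methods that raise the rank, change the objective, restart, or pass to a convex relaxation.

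We answer the question for all methods that, like \texttt{MiFGD}, use the sensing map only by applying it and its adjoint. Each application is one \emph{query}. Throughout, the state is pure, the data are noiseless, and only the rank-two RIP is assumed. We write the initial angle $\theta$ as $\tan^2\theta\le\beta/\kappa$. Our contributions are the following.
\begin{itemize}
\item[$i)$] For every $\beta<10$ and every $\kappa$, we give a randomized algorithm whose number of queries does not depend on $d$.
\item[$ii)$] For every $\beta>10$ and all sufficiently large $\kappa$, we prove that no such algorithm exists. Thus the value $\beta\approx10^{-6}$ of \cite{kim} can be raised to any number below $10$, and to no number above it.
\item[$iii)$] For $\beta$ above an absolute constant and $\kappa\ge7$, that is $\delta\ge3/4$, we prove that $\Theta(d)$ queries are necessary and sufficient. The hard maps have $O(d)$ measurements, so reading the whole map is optimal up to a constant factor.
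\end{itemize}

\section{Results}
\subsection{Setup}
Let $\rho^\star=zz^\dagger$, where $z\in\C^d$ is a unit vector and $d\ge2$ is any integer. The data are $y=\A(\rho^\star)\in\R^m$, where $(\A(X))_i=\Tr(A_iX)$ for Hermitian matrices $A_i$. The adjoint is $\A^\dagger(\phi)=\sum_i\phi_iA_i$. An unmarked norm is Euclidean or Frobenius, and $\langle\cdot,\cdot\rangle$ is the associated real inner product.

\begin{definition}[RIP]
The map $\A$ has the RIP with condition number $\kappa\ge1$ if, for every Hermitian $X$ of rank at most two,
\begin{equation}\label{eq:rip}
\kappa^{-1}\|X\|^2\le\|\A(X)\|^2\le\|X\|^2 .
\end{equation}
\end{definition}
This is the usual condition with constants $1\pm\delta$, after dividing $\A$ by $\sqrt{1+\delta}$.

For a unit vector $x$, let $\I(x)=1-|z^\dagger x|^2=\sin^2\theta$ be its infidelity. Then $\|xx^\dagger-\rho^\star\|^2=2\I(x)$.

\begin{definition}[Warm-start problem]
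A $(d,\kappa,\beta)$-instance consists of a map satisfying \eqref{eq:rip}, a pure state $\rho^\star$, and a unit vector $x_0$ with
\[
\I(x_0)\le S_0:=\frac{\beta}{\kappa+\beta},\qquad\text{equivalently}\qquad\tan^2\theta\le\frac\beta\kappa .
\]
An algorithm receives $d,\kappa,\beta,x_0$ and $y$. A query returns $\A(X)$ for a Hermitian $X$ of any rank, or $\A^\dagger(\phi)$ for any $\phi\in\R^m$. We denote by $\mathsf Q(d,\kappa,\beta)$ the least number of queries with which some algorithm, on every instance and with probability at least $2/3$, outputs a Hermitian $\widehat\rho$ with $\|\widehat\rho-\rho^\star\|<\frac12\sqrt{2S_0}$.
\end{definition}
So $\mathsf Q$ is the cost of halving the promised initial error. Algorithms may be adaptive and randomized, and may apply arbitrary Borel functions to exact real numbers. One step of \texttt{MiFGD},
\[
U_{i+1}=Z_i-\eta\,\A^\dagger\big(\A(Z_iZ_i^\dagger)-y\big)Z_i,\qquad Z_{i+1}=U_{i+1}+\mu(U_{i+1}-U_i),
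\]
costs two queries, whatever the step size, the momentum and the number of columns.

\subsection{Main results}
\begin{theorem}[Critical radius (informal)]
For noiseless pure-state reconstruction under \eqref{eq:rip}, as $d\to\infty$,
\[
\mathsf Q(d,\kappa,\beta)=
\begin{cases}
O_\beta(\kappa\log 2\kappa)&\text{if }\beta<10,\\
\Omega_\beta(\log d)&\text{if }\beta>10\text{ and }\kappa\ge\kappa_0(\beta),\\
\Theta(d)&\text{if }\beta\ge\beta_1\text{ and }\kappa\ge7,
\end{cases}
\]
where $\beta_1$ is an absolute constant.
\end{theorem}
The formal statements are Theorems \ref{thm:upper} and \ref{thm:lower} in the Methods section.

\subsection{Where the constant comes from}
We give the idea here and the proofs later. Write $z=\cos\theta\,x+\sin\theta\,w$, where $x$ is the current iterate and $w\perp x$. Let $u$ be the residual divided by $\sin^2\theta$, and let $p$ be the image of $ww^\dagger$ under the sensing map. A gradient step moves towards $z$ when $\langle u,u-p\rangle>0$. By the lower RIP bound, the squared distance from $u$ to the line through $p$ is at least $2/\beta$. Hence
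\[
\langle u,u-p\rangle=\|u-\tfrac12p\|^2-\tfrac14\|p\|^2\ge\tfrac2\beta-\tfrac14,
\]
which is positive for $\beta<8$.

Our algorithm first tries to fit $u$ by the image of a mixture of states $vv^\dagger$ with $v\perp x$. If this fails, a separating hyperplane supplies a direction that provably moves towards $z$. If it succeeds and some $v$ overlaps with $w$, we can jump along $v$. In the remaining case, the upper RIP bound for the matrices $2ww^\dagger+vv^\dagger$ gives roughly $\|u+2p\|^2\le5$. The identity
\begin{equation}\label{eq:identity}
24\,\langle u,u-p\rangle=25\,\|u-\tfrac25p\|^2-\|u+2p\|^2
\end{equation}
then shows that the gradient step is good as long as $50/\beta>5$.

The hard instances make these estimates asymptotically tight. Their data are also explained exactly by a state that is maximally mixed on $x_0^\perp$. The difference between this state and $\rho^\star$ is concealed in the kernel of a Gaussian matrix.

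\section{Discussion}
We have shown that the $\kappa^{-1/2}$ scaling of the initialization radius in \cite{kim} belongs to the reconstruction problem itself. The best constant is strictly larger than the one suggested by the optimization landscape. A further constant factor in the radius raises the query complexity to order $2^n$.

The lower bounds limit what can be deduced from the RIP in the query model. They do not apply to algorithms that exploit an explicit structure, such as a list of Pauli monomials. Our algorithm is meant to locate the threshold. Its hidden constant grows very quickly as $\beta\to10$, and we have not optimized its dependence on $\kappa$. We do not determine the growth of $\mathsf Q$ for $10<\beta<\beta_1$, the behavior at $\beta=10$, or the threshold for mixed states.

\subsection{Related Work}
\noindent{\it Local guarantees for factored methods.}
Besides \cite{kyr,kim}, Li and Lin \cite{lilin} prove accelerated convergence in a ball whose radius scales as $1/\kappa$. The closest results to ours are the landscape theorems of \cite{zsl,zz}, for real matrices. Zhang and Zhang \cite{zz} compute the least RIP constant that makes a given point stationary. At rank one, their formula places the nearest non-zero spurious stationary points at $\tan^2\theta=8\kappa/(\kappa-1)^2$. For large $\kappa$, Theorem \ref{thm:upper} goes beyond this radius, and Theorem \ref{thm:lower} gives an obstruction that is valid for all query algorithms.

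\medskip\noindent{\it Sharp RIP thresholds.}
Nuclear norm minimization succeeds for $\delta_{2r}<1/\sqrt2$ \cite{cai}. The constant is sharp for that estimator, by examples with a prescribed null vector that go back to Davies and Gribonval \cite{dg}. Recent work gives sharp thresholds for the landscape and for the global minima of the matrix LASSO \cite{mz,zhang26}. The negative results in these papers concern particular objectives.

\medskip\noindent{\it Query lower bounds.}
Simchowitz, El Alaoui and Recht \cite{ser} prove logarithmic lower bounds for PCA. We borrow their truncated likelihood recursion for Theorem \ref{thm:lower}(a). Braverman et al.\ \cite{bhsw} prove a linear lower bound for regression, with a condition number that grows with the dimension. Kacham and Woodruff \cite{kw} bound the number of rounds when the algorithm designs its own noisy measurements. Ding et al.\ \cite{dkwb} plant a sparse vector in the kernel of a Gaussian matrix to study RIP certification, and our instances adapt that device.

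\section{Methods}
\noindent\textbf{The algorithm.}
Fix $\beta\in(0,10)$, and put $\alpha=(10-\beta)/1000$ and $\alpha_1=\alpha^2/40$. Write $[x]=x/\|x\|$. Algorithm \ref{alg} takes an iterate $x$ and an estimate $S$ of its infidelity. Its loop is a Frank--Wolfe iteration over density matrices \cite{fw,hazan}, and each pass needs one top eigenvector.

\begin{algorithm}[h]
\caption{\texttt{Probe}$(x,S)$}\label{alg}
\begin{algorithmic}
\STATE Let $\Pi$ be the orthogonal projector of $\R^m$ onto $\A(xx^\dagger)^\perp$.
\STATE Set $u=\Pi y/S$, $\bar p=0$ and $\mathcal L=\{x\}$.
\LOOP
\STATE If $\|u-\bar p\|\le4\alpha$, set $\phi=[u]$ (or $\phi=0$ if $u=0$) and exit. \hfill(\emph{fit})
\STATE Set $\phi=[u-\bar p]$.
\STATE Let $v$ maximize $v^\dagger\A^\dagger(\phi)v$ subject to $x^\dagger v=0$ and $\|v\|\in\{0,1\}$. Set $p_v=\Pi\A(vv^\dagger)$.
\STATE If $\langle\phi,u-p_v\rangle\ge2\alpha$, exit. \hfill(\emph{separation})
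\STATE Replace $\bar p$ by $\bar p+2\alpha^2(p_v-\bar p)$.
\STATE Add to $\mathcal L$ the points $[x+\frac18\omega\alpha\sqrt S\,v]$ for $\omega\in\{\pm1,\pm i\}$.
\ENDLOOP
\STATE {\bfseries Output:} $x^+=[x+\frac12\alpha S\,\A^\dagger(\phi)x]$ and the list $\mathcal L$.
\end{algorithmic}
\end{algorithm}

A \emph{stage} with parameter $S$ applies the update $x\mapsto x^+$ a total of $J=\lceil\alpha_1/(2S)\rceil$ times. With probability $1/2$ it returns the last iterate. Otherwise it picks one of the $J$ lists uniformly and returns a uniform member of it.

A \emph{run} starts from $x_0$ with $S=S_0$. While $S>1/(2\kappa)$, it performs a stage and multiplies $S$ by $1-\alpha_1^2/4$. It then takes $\lceil256\kappa\log(1/\varepsilon)\rceil$ gradient steps
\begin{equation}\label{eq:gd}
x\mapsto\big[x+\tfrac18\A^\dagger(\Pi y)\,x\big],
\end{equation}
where $\Pi$ is recomputed at each $x$. The algorithm performs $O_\beta(1)$ independent runs and outputs the matrix $xx^\dagger$ with the smallest residual $\|\A(xx^\dagger)-y\|$.

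\begin{theorem}[Reconstruction below the threshold]\label{thm:upper}
Let $0<\beta<10$, $\kappa\ge1$ and $\varepsilon\in(0,1)$. On every $(d,\kappa,\beta)$-instance, the algorithm makes $O_\beta(\kappa\log(2/\varepsilon))$ queries. With probability at least $0.99$, it returns a pure state $\widehat\rho$ with $\|\widehat\rho-\rho^\star\|\le\varepsilon$.
\end{theorem}

\noindent\textbf{The hard instances.}
Let $D=d-1$, and let $x_0$ be the first basis vector. Take $\tan^2\theta=\beta/\kappa$, and put $c=\cos\theta$, $s=\sin\theta$ and $\lambda=\tan\theta/\sqrt2$. Draw $w$ uniformly from the unit sphere of $\C^D$ and set $z=(c,sw)$. Write a Hermitian matrix as
\[
X=\begin{pmatrix}X_{00}&B^\dagger/\sqrt2\\ B/\sqrt2&C\end{pmatrix},\qquad\|X\|^2=X_{00}^2+\|B\|^2+\|C\|^2,
\]
and let $C^\circ=C-\Tr(C)I/D$.

Let $\mathcal H$ be the real Euclidean space of pairs formed by a vector in $\C^D$ and a traceless Hermitian $D\times D$ matrix. The construction has parameters $a,\gamma>0$, $\nu\in(0,1]$, $\chi\ge0$ and $M\in\mathbb N$. In $\mathcal H$, define
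\[
N_1=(w,0),\qquad N_2=(0,(ww^\dagger)^\circ),\qquad N=[aN_1+N_2],\qquad N_\perp=[aN_2-\|N_2\|^2N_1].
\]
Here $\|N_2\|^2=1-1/D$, and $N,N_\perp$ form an orthonormal basis of the span of $N_1,N_2$. Let $G:\mathcal H\to\R^M$ and $g\in\R^M$ be standard Gaussian, with $w,G,g$ independent. For $\sigma\in[0,\frac12]$, put
\[
R_\sigma=I-(1-\sigma)NN^\top,\qquad W_\sigma=(G+\chi\,gN_\perp^\top)R_\sigma .
\]
The sensing map is
\begin{equation}\label{eq:map}
\A(X)=\Big(X_{00},\ \sqrt\gamma\,\Tr C,\ \sqrt{\nu/M}\;W_0(a\lambda B,C^\circ)\Big)\in\R^{M+2}.
\end{equation}
For $X=\rho^\star$ we have $(a\lambda B,C^\circ)=s^2(aN_1+N_2)$, which $W_0$ annihilates. Therefore $y=(c^2,\sqrt\gamma s^2,0)$ carries no information about $w$.

\begin{theorem}[Lower bounds above the threshold]\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] For every $\beta>10$ there are $\kappa_0,d_0,c_\beta>0$ such that $\mathsf Q(d,\kappa,\beta)\ge c_\beta\log d$ for all $\kappa\ge\kappa_0$ and $d\ge d_0$.
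\item[(b)] There are absolute constants $\beta_1,d_1,c_1>0$ such that $c_1d\le\mathsf Q(d,\kappa,\beta)\le2d$ for all $\beta\ge\beta_1$, $\kappa\ge7$ and $d\ge d_1$.
\end{enumerate}
The lower bounds hold already for maps with $O_\beta(d)$ measurements in (a), and $O(d)$ measurements in (b).
\end{theorem}

The main difficulty is that each adjoint query returns an exact quadratic equation satisfied by $w$. The laws of the answers for different $w$ are therefore mutually singular, and the usual information bounds are infinite. We work with $\sigma>0$ and obtain estimates that are uniform in $\sigma$. The key step, Lemma \ref{lem:null}, controls the solution set of these equations through the Crofton formula and B\'ezout's theorem.

\section{Detailed proof of Theorem \ref{thm:upper}}
Fix a unit vector $x$. Choose the phase of $z$ so that $z=cx+sw$, where $c,s\ge0$ and $w$ is a unit vector with $x^\dagger w=0$. Thus $\I(x)=s^2$. With $\Pi$ as in Algorithm \ref{alg},
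\[
e:=\Pi y=h+s^2p,\qquad h=sc\,\Pi\A(xw^\dagger+wx^\dagger),\qquad p=\Pi\A(ww^\dagger),\qquad\|p\|\le1 .
\]
We use three facts. First, for every real $t$, the vector $e-tp$ is the image under $\A$ of a matrix supported on the span of $x,w$, with off-diagonal entries $sc$. So \eqref{eq:rip} gives
\begin{equation}\label{eq:line}
\|e-tp\|^2\ge2s^2c^2/\kappa .
\end{equation}
Second, if $x^\dagger\Delta=0$, the fidelity of $[x+\Delta]$ is $|c+sw^\dagger\Delta|^2/(1+\|\Delta\|^2)$. Hence
\begin{equation}\label{eq:move}
\I(x)-\I([x+\Delta])\ge\frac{2sc\re(w^\dagger\Delta)-\|\Delta\|^2}{1+\|\Delta\|^2}.
\end{equation}
Third, for $\phi$ in the range of $\Pi$, the vector $\Delta_\phi=\A^\dagger(\phi)x$ satisfies
\begin{equation}\label{eq:dir}
x^\dagger\Delta_\phi=0,\qquad\|\Delta_\phi\|\le\|\phi\|,\qquad2sc\re(w^\dagger\Delta_\phi)=\langle\phi,h\rangle .
\end{equation}
The middle bound holds because $|v^\dagger\A^\dagger(\phi)v|\le\|\phi\|$ for every unit $v$, by \eqref{eq:rip}.

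\begin{lemma}\label{lem:probe}
\texttt{Probe} always stops within $\alpha^{-4}$ passes. Suppose that $0<S\le S_0$ and $\I(x)\le(1+\alpha)S$. Then $\I(x^+)\le\I(x)+S^2$, and at least one of the following holds:
\begin{enumerate}
\item[(1)] $\I(x^+)\le\I(x)-\alpha_1S^2$;
\item[(2)] some $x'\in\mathcal L$ has $\I(x')\le\max\{(1-\alpha)S,\ \I(x)-\alpha_1S\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vector $\bar p$ is a convex combination of $0$ and the vectors $p_v$, so $\|\bar p\|\le1$. If the first pass does not exit, then $\|u\|\le1+2\alpha\le2$. In any pass that does not exit,
\[
\langle\phi,p_v-\bar p\rangle=\|u-\bar p\|-\langle\phi,u-p_v\rangle\ge2\alpha .
\]
Such a pass lowers $\|u-\bar p\|^2$ by at least $2(2\alpha^2)(4\alpha)(2\alpha)-4(2\alpha^2)^2=16\alpha^4$. This bounds the number of passes.

Put $\tilde p=s^2p/S$, so that $h/S=u-\tilde p$ and $\|\tilde p\|\le1+\alpha$. For the final $\phi$, let $\Gamma=\langle\phi,u-\tilde p\rangle$. By \eqref{eq:dir}, the numerator in \eqref{eq:move} for the step to $x^+$ is at least $(\alpha\Gamma/2-\alpha^2/4)S^2$. Therefore $\Gamma\ge-2$ implies $\I(x^+)\le\I(x)+S^2$, and $\Gamma\ge\alpha$ implies (1).

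\emph{Exit by separation.} The choice of $v$ gives $\max\{0,\langle\phi,p\rangle\}\le\langle\phi,p_v\rangle\le1$. Thus $\langle\phi,\tilde p\rangle\le\langle\phi,p_v\rangle+\alpha$, and $\Gamma\ge\alpha$.

\emph{Exit by fit.} Here $\|u\|\le2$ and $\Gamma\ge-\|\tilde p\|\ge-2$. If $s^2\le(1-\alpha)S$, then (2) holds with $x'=x$. Assume otherwise. Since $S/(1-S)\le\beta/\kappa\le10$ and $\alpha\le1/100$,
\begin{equation}\label{eq:sc}
s^2c^2\ge(1-11\alpha)S(1-S)\ge S/16 .
\end{equation}
Suppose that some $v$ found in the loop has $|w^\dagger v|\ge\alpha$. One of the four phases has $\re(\omega w^\dagger v)\ge\alpha/\sqrt2$. For the corresponding list member, the numerator in \eqref{eq:move} is at least $(\frac1{16\sqrt2}-\frac1{64})\alpha^2S$, and the denominator is at most $1.01$. So (2) holds.

In the remaining case every $v$ has $|w^\dagger v|<\alpha$. Then
\[
\|2p+p_v\|^2\le\|2ww^\dagger+vv^\dagger\|^2\le5+4\alpha^2 .
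\]
The same bound holds for $\|2p\|^2$, and hence by convexity for $\|2p+\bar p\|^2$. As $\|u-\bar p\|\le4\alpha$ and $\|\tilde p-p\|\le\alpha$, we get
\[
\|u+2\tilde p\|^2\le(\sqrt5+7\alpha)^2\le5+32\alpha .
\]
On the other hand, \eqref{eq:line} and \eqref{eq:sc} give $\|u-\frac25\tilde p\|^2\ge2(1-11\alpha)/\beta$. Apply \eqref{eq:identity} to $u$ and $\tilde p$, and use $\beta=10(1-100\alpha)$:
\[
24\langle u,u-\tilde p\rangle\ge\frac{5(1-11\alpha)}{1-100\alpha}-5-32\alpha\ge48\alpha .
\]
Since $\|u\|\le2$, this yields $\Gamma\ge\alpha$.
\end{proof}

\noindent\textbf{One stage.}
Suppose that a stage starts with infidelity at most $S$. By induction, each of its $J$ calls starts with infidelity at most $S+(J-1)S^2\le(1+\alpha_1/2)S$, so Lemma \ref{lem:probe} applies. We say that a call is exceptional if (1) fails. The list of an exceptional call contains a point of infidelity at most $(1-\alpha_1/2)S$.

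If at most $\alpha_1J/4$ calls are exceptional, the last iterate has infidelity at most
\[
S-JS^2\big(\alpha_1(1-\alpha_1/4)-\alpha_1/4\big)\le S-\tfrac12\alpha_1JS^2\le(1-\alpha_1^2/4)S .
\]
Otherwise a uniformly chosen call is exceptional with probability at least $\alpha_1/4$, and its list has at most $5\alpha^{-4}$ members. In both cases, the stage returns a point of infidelity at most $(1-\alpha_1^2/4)S$ with probability at least $\alpha_1\alpha^4/40$.

Because $S_0\le10/\kappa$, a run has $O_\beta(1)$ stages, and each uses $O_\beta(\kappa)$ queries. With probability bounded below in terms of $\beta$ alone, all of them succeed. We then have $\I(x)\le1/(2\kappa)$.

\medskip\noindent\textbf{The final steps.}
If $s^2\le1/(2\kappa)$, then \eqref{eq:line} gives $\|e\|^2\ge s^2/\kappa\ge2s^4$. Consequently
\[
\langle e,h\rangle\ge\|e\|^2-s^2\|e\|\ge\|e\|^2/4 .
\]
By \eqref{eq:move}, \eqref{eq:dir} and $\|e\|\le1$, step \eqref{eq:gd} lowers the infidelity by at least $\|e\|^2/128\ge s^2/(128\kappa)$. A successful run thus ends with $\|xx^\dagger-\rho^\star\|\le\varepsilon/\sqrt\kappa$.

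Among $O_\beta(1)$ runs, one is successful with probability at least $0.99$. The smallest residual is then at most $\varepsilon/\sqrt\kappa$, and \eqref{eq:rip} bounds the error of the output by $\varepsilon$. \qed

\section{Detailed proof of Theorem \ref{thm:lower}}
We use Lemmata \ref{lem:conc}--\ref{lem:null} of the next section. Throughout, $d$ is sufficiently large.

\subsection{The maps satisfy the RIP}
Let $X$ have rank at most two. Put
\[
b=\re(w^\dagger B),\qquad t=w^\dagger Cw,\qquad E=a^2\lambda^2\|B\|^2+\|C\|^2,
\]
and define
\begin{equation}\label{eq:q}
\begin{split}
q(X)={}&X_{00}^2+\gamma(\Tr C)^2+\frac{\nu(1+\chi^2)a^2}{1+a^2}\,(t-\lambda b)^2\\
&+\nu(\|C\|^2-t^2)+\nu a^2\lambda^2(\|B\|^2-b^2).
\end{split}
\end{equation}
All five terms are non-negative. Given a tolerance $\zeta$, take $M=K(\zeta,\chi)d$ as in Lemma \ref{lem:conc}. With probability at least $0.99$, all such $X$ satisfy
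\begin{equation}\label{eq:conc}
\big|\|\A(X)\|^2-q(X)\big|\le\zeta E .
\end{equation}
The block $C$ has rank at most two. Let $\ell_1,\ell_2$ be its two possibly non-zero eigenvalues, with $|\ell_1|\ge|\ell_2|$. Then $|t|\le|\ell_1|$.

\medskip\noindent\textbf{Parameters for (a).}
Let $\nu>0$ be small. Take $\gamma=1/3$, $a=\nu^{-2}$ and $\zeta=\nu^5$. Choose $\chi$ so that the coefficient of $(t-\lambda b)^2$ in \eqref{eq:q} is $1/2$. Assume $\kappa\ge\kappa_0:=\beta/(2\nu^4)$, which means $\lambda\le\nu^2$. In this paragraph $\|X\|=1$, and the implied constants are absolute.

For the upper bound, note that
\[
\tfrac13(\ell_1+\ell_2)^2+\tfrac12\ell_1^2=\|C\|^2-\tfrac16(\ell_1-2\ell_2)^2,\qquad\tfrac12(t-\lambda b)^2\le\tfrac12t^2+\lambda .
\]
Together with $a\lambda\le1$, these give $q(X)\le1+2\nu$.

For the lower bound, we first have
\begin{equation}\label{eq:coercive}
q(X)\ge X_{00}^2+\nu\big(\ell_2^2+(\ell_1+\ell_2)^2\big)\ge X_{00}^2+\tfrac\nu3\|C\|^2 .
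\end{equation}
We claim that $q(X)\ge(1-O(\nu))\lambda^2/5$. We may assume $q(X)\le\lambda^2$. Then \eqref{eq:coercive} and the last term of \eqref{eq:q} give
\[
|X_{00}|\le\lambda,\qquad\|C\|^2\le3\lambda^2/\nu,\qquad\|B-bw\|\le\nu^{3/2}.
\]
So $\|B\|$ and $|b|$ are $1-O(\nu^3)$, and $v=[B]$ is within $O(\nu^{3/2})$ of $w$ or $-w$.

The compression of $X$ to the span of $x_0$ and $(0,v)$ has small diagonal entries and off-diagonal entries $\|B\|/\sqrt2$. It is therefore invertible, and its inverse has operator norm at most $2$. Since $X$ has rank at most two, the Schur complement of this compression vanishes. The block that couples this span to its orthogonal complement has norm at most $\|C\|$. Hence $|\Tr C-v^\dagger Cv|\le2\|C\|^2$, and
\[
|\Tr C-t|\le2\|C\|^2+O(\nu^{3/2})\|C\|=O(\nu\lambda).
\]
The minimum of $\frac13t^2+\frac12(t-\lambda b)^2$ over $t$ is $\lambda^2b^2/5$. By the triangle inequality, $\sqrt{q(X)}\ge\lambda|b|/\sqrt5-O(\nu\lambda)$, which proves the claim.

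The claim and \eqref{eq:coercive} imply $\zeta E\le\zeta(6a^2+3/\nu)q(X)=O(\nu)q(X)$. As $\lambda^2/5=\beta/(10\kappa)$, the event \eqref{eq:conc} gives
\[
(1-O(\nu))\frac{\beta}{10\kappa}\le\|\A(X)\|^2\le1+O(\nu).
\]
Since $\beta>10$, we can fix $\nu=\nu(\beta)$ so that a deterministic multiple of $\A$ satisfies \eqref{eq:rip}. This rescaling does not affect the query argument. The quantities $a$, $\chi$ and $M/d$ depend only on $\beta$.

\medskip\noindent\textbf{Parameters for (b).}
Take $\nu=0.495$, $\gamma=\nu/2$, $\chi=0$ and $\zeta=10^{-3}$. Then $M/d$ is an absolute constant. Let $a_0\le10^{-3}$ be an absolute constant chosen below. Put $\beta_1=14/a_0^2$ and $a=\sqrt{14/\beta}\le a_0$, so that $a^2\lambda^2=7/\kappa\le1$. Now \eqref{eq:q} reads
\[
q(X)=X_{00}^2+\nu\Big(E+\tfrac12(\Tr C)^2-\frac{(t+a^2\lambda b)^2}{1+a^2}\Big).
\]
The fraction lies between $0$ and $t^2+aE$. Moreover,
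\[
(\Tr C)^2\le2\|C\|^2,\qquad\ell_2^2+\tfrac12(\ell_1+\ell_2)^2\ge(1-1/\sqrt2)\|C\|^2 .
\]
Thus $\nu(1-1/\sqrt2-a)E\le q(X)-X_{00}^2\le2\nu E$. On the event \eqref{eq:conc}, we obtain
\[
X_{00}^2+E/7\le\|\A(X)\|^2\le X_{00}^2+E,
\]
which implies \eqref{eq:rip}.

\subsection{Few queries do not find the hidden vector}
Fix $\sigma\in(0,\frac12]$. A \emph{strategy} is a deterministic Borel rule that adaptively requests $T\le d/2$ products. Each is either forward, $W_\sigma Y$, or adjoint, $W_\sigma^\top\phi$. By Gram--Schmidt, we may assume that the query vectors of each kind are orthonormal; a redundant query is replaced by a new direction. Let $P_k$ and $Q_k$ project onto the spans of the forward and the adjoint query vectors among the first $k$. Both $P_{k+1}$ and $Q_{k+1}$ are functions of the first $k$ answers.

We prove that, uniformly in $\sigma$ and in the strategy,
\begin{equation}\label{eq:blind}
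\Pr\big[\|P_TN_1\|\le\tfrac1{10}\text{ and }\|P_TN_2\|\le\tfrac1{10}\big]\ge0.99 .
\end{equation}
Here $T=\lfloor c'_\beta\log d\rfloor$ in case (a), and $T=\lfloor c'd\rfloor$ in case (b), for suitable positive constants. Below, $K_1,K_2,c_0,c_2$ are positive absolute constants.

\medskip\noindent\textbf{Case (b).}
Let $\mathcal G_k$ be the event that $\|P_kN_1\|\le1/10$ and $\|P_kN_2\|\le a_0$. It implies $\|P_kN\|\le2a_0$, and $\mathcal G_0$ always holds. Apply Lemma \ref{lem:null} to the set of $w$ that violate the inequalities of $\mathcal G_{k+1}$, and bound its hitting probability by Lemma \ref{lem:hit}. This gives
\[
\Pr[\mathcal G_k\setminus\mathcal G_{k+1}]\le Te^{-D/16}+K_1^T\exp(4Ma_0^2-c_0da_0).
\]
Choose $a_0$ with $4Ma_0\le c_0d/2$, and then choose $c'$ small. The sum over $k<T$ is exponentially small in $d$, which proves \eqref{eq:blind}.

\medskip\noindent\textbf{Case (a).}
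Let $\xi_k=\Lambda^kd^{-1/4}$, where $\Lambda=\Lambda(\beta)>1$ is chosen below. Take $c'_\beta$ so small that $\xi_T\le1/10$. Now let $\mathcal G_k$ be the event
\[
\|P_kN_1\|\le\xi_k,\qquad\|P_kN_2\|\le\xi_k,\qquad\|Q_kg\|\le\sqrt M\xi_k,\qquad\|g\|^2\le2M .
\]
It implies $\|P_kN\|\le2\xi_k$ and $\|P_kN_\perp\|\le2\xi_k$. Also $\Pr[\mathcal G_0]\to1$.

Let $\Pr_0$ denote the law in which $\chi$ is replaced by $0$. Under this law $g$ is independent of the answers, so a Chernoff bound gives $\Pr_0[\|Q_{k+1}g\|>\sqrt M\xi]\le2^{T/2}e^{-M\xi^2/4}$. Combining this with Lemmata \ref{lem:hit} and \ref{lem:null},
\[
\Pr\nolimits_0[\mathcal G_k\setminus\mathcal G_{k+1}]\le K_2^T\exp(4M\xi_k^2-c_2d\,\xi_{k+1}^2).
\]

To restore $\chi$, condition on $w$ and $g$. The answers are then adaptive linear observations of $G+H$, where $H=\chi gN_\perp^\top$. The first $k$ answers reveal $Q_k(G+H)$ and $(G+H)P'$, where $P'$ projects onto $R_\sigma(\operatorname{range}P_k)$. For $Y$ in the range of $P_k$,
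\[
\langle N_\perp,R_\sigma Y\rangle=\langle N_\perp,Y\rangle,\qquad\|R_\sigma Y\|^2\ge(1-\|P_kN\|^2)\|Y\|^2 .
\]
So $\|P'N_\perp\|^2\le5\xi_k^2$ on $\mathcal G_k$. The projection of $H$ onto the observed subspace then has squared norm at most
\[
\|Q_kH\|^2+\|HP'\|^2\le11\chi^2M\xi_k^2 .
\]
Apply Lemma \ref{lem:shift}, and average over $w,g$ with Jensen's inequality:
\[
\Pr[\mathcal G_k\setminus\mathcal G_{k+1}]\le K_2^{T/2}\exp\big((2+6\chi^2)M\xi_k^2-\tfrac12c_2d\,\xi_{k+1}^2\big).
\]
Choose $\Lambda$ with $(2+6\chi^2)M\le c_2d\Lambda^2/4$. The right side is then at most $K_2^{T/2}e^{-c_2\sqrt d/4}$. Summing over $k<T$ proves \eqref{eq:blind}.

\subsection{Conclusion}
Consider a strategy that outputs a Hermitian $\widehat\rho$, with blocks $\widehat B,\widehat C$, after $T-2$ products. Append the forward queries $(\widehat B,0)$ and $(0,\widehat C^\circ)$. On the event in \eqref{eq:blind}, both $N_1$ and $N_2$ have squared distance at least $0.9$ from the range of $P_T$. Therefore
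\[
\|\widehat\rho-\rho^\star\|^2\ge\|\widehat B-\sqrt2sc\,w\|^2+\|\widehat C^\circ-s^2(ww^\dagger)^\circ\|^2\ge0.9(2s^2c^2+s^4)\ge0.9s^2 .
\]
Success means $\|\widehat\rho-\rho^\star\|^2<s^2/2$. So the strategy succeeds with probability at most $0.01$, for every $\sigma\in(0,\frac12]$.

Suppose now that $\mathsf Q(d,\kappa,\beta)\le T/2-1$. The random instance \eqref{eq:map} is valid with probability at least $0.99$. Its data $y$ are deterministic, and each query can be answered with one product by $W_0$ or $W_0^\top$. By fixing the random seed, we obtain a deterministic rule that succeeds with probability at least $0.6$ at $\sigma=0$.

Let this rule request one product of each kind in every round, which uses at most $T-2$ products. It is then a finite list of Borel maps between Euclidean spaces. By the theorems of Lusin and Tietze, each map agrees with a continuous map outside a set of arbitrarily small probability, under the law of its input at $\sigma=0$. Replacing the maps in this way gives a rule that succeeds with probability at least $1/2$ and whose output is continuous in the queried matrix.

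We have $W_\sigma\to W_0$ pointwise, and success is an open condition. By Fatou's lemma, the new rule succeeds with probability at least $0.4$ for all small $\sigma>0$. This is a contradiction, and both lower bounds follow.

For the upper bound in (b), query $\A^\dagger(\phi_j)$ for $2d$ independent Gaussian vectors $\phi_j$. Output a pure state $\rho$ with $\langle\A^\dagger(\phi_j),\rho\rangle=\langle\phi_j,y\rangle$ for all $j$. For a pure $\rho\ne\rho^\star$, the vector $\A(\rho-\rho^\star)$ is non-zero, so the tuples $(\phi_j)$ that accept $\rho$ form a subspace of codimension $2d$. These subspaces vary smoothly over a manifold of dimension $2d-2$, so their union has measure zero. The output is almost surely $\rho^\star$. \qed

\section{Supporting lemmata}

\begin{lemma}\label{lem:conc}
For $\zeta>0$ and $\chi\ge0$ there is an integer $K=K(\zeta,\chi)\ge1$ with the following property. If $d\ge K$ and $M=Kd$, then with probability at least $0.99$, inequality \eqref{eq:conc} holds for all Hermitian $X$ of rank at most two. The integer $K$ does not depend on $a,\lambda,\gamma$ or $\nu\le1$.
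\end{lemma}
\begin{proof}
Condition on $w$. By homogeneity, assume $E\le1$, and put $Y=(a\lambda B,C^\circ)$. Then $W_0Y$ is the product of the standard Gaussian matrix $\widetilde G=(G\ \ g)$ with the vector
\[
\widetilde Y=(R_0Y,\ \chi\langle N_\perp,Y\rangle).
\]
The matrix deviation inequality \cite[Theorem 9.1.1]{ver} states that, for a bounded set $\mathcal T$ and a standard Gaussian vector $g'$,
\[
\mathbb E\sup_{\widetilde Y\in\mathcal T}\big|\|\widetilde G\widetilde Y\|-\sqrt M\|\widetilde Y\|\big|=O\Big(\mathbb E\sup_{\widetilde Y\in\mathcal T}|\langle g',\widetilde Y\rangle|\Big).
\]
For our set, the right side is $O(\sqrt d+\chi)$. Indeed, $\|a\lambda B\|\le1$, the nuclear norm of $C$ is at most $\sqrt2$, and a standard Gaussian traceless Hermitian matrix has expected operator norm $O(\sqrt d)$. By Markov's inequality, for large $K$ we have $|\|W_0Y\|^2/M-\|\widetilde Y\|^2|\le\zeta/2$ uniformly, with probability at least $0.99$.

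It remains to compute
\[
\|\widetilde Y\|^2=\|Y\|^2-\langle N_1,Y\rangle^2-\langle[N_2],Y\rangle^2+(1+\chi^2)\langle N_\perp,Y\rangle^2 .
\]
We have $\langle N_1,Y\rangle=a\lambda b$. Since $|\Tr C|\le\sqrt2$, the following hold up to errors $O(1/d)$ that are uniform in $a$:
\[
\|Y\|^2=E,\qquad\langle[N_2],Y\rangle=t,\qquad\langle N_\perp,Y\rangle=\frac{a(t-\lambda b)}{\sqrt{1+a^2}} .
\]
Substituting these into \eqref{eq:map} gives \eqref{eq:conc}.
\end{proof}

We use the following standard property of Gaussian vectors, which follows by induction on the number of observations. Suppose that a standard Gaussian vector is probed by finitely many adaptively chosen linear functionals, with span $\mathcal V$. Given the answers, its projection onto $\mathcal V^\perp$ is standard Gaussian on $\mathcal V^\perp$. The next lemma is a form of the truncated likelihood bound of \cite{ser}.

\begin{lemma}\label{lem:shift}
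In this setting, let $\Pr_H$ be the law of the answers when the Gaussian vector has mean $H$. Let $\mathcal E$ be an event, determined by the answers, on which $\|P_{\mathcal V}H\|\le r$. Then $\Pr_H[\mathcal E]\le e^{r^2/2}\Pr_0[\mathcal E]^{1/2}$.
\end{lemma}
\begin{proof}
Denote the vector by $G$. The likelihood ratio of the answers is the conditional expectation of $\exp(\langle H,G\rangle-\|H\|^2/2)$ under $\Pr_0$. It equals
\[
L_H=\exp\big(\langle P_{\mathcal V}H,G\rangle-\|P_{\mathcal V}H\|^2/2\big).
\]
On $\mathcal E$ we have $L_H^2\le e^{r^2}L_{2H}$, and $\mathbb E_0L_{2H}=1$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

Identify the unit sphere of $\C^D$ with $\mathbb S^{2D-1}\subset\R^{2D}$. For an open subset $\mathcal U$ of the sphere, let $\hit(\mathcal U)$ be the probability that a uniformly random real subspace of dimension $T+1$ meets $\mathcal U$. This quantity is subadditive in $\mathcal U$.

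\begin{lemma}\label{lem:hit}
There are absolute constants $K_0,c_0>0$ such that, for $1\le T\le d/2$, every orthogonal projector $P$ on $\mathcal H$ of rank at most $T$, and every $\xi\in(0,1]$,
\[
\hit\{w:\|PN_1\|>\xi\}\le K_0^Te^{-c_0d\xi^2},\qquad\hit\{w:\|PN_2\|>\xi\}\le K_0^Te^{-c_0d\xi}.
\]
\end{lemma}
\begin{proof}
Fix a unit vector $Y=(B,C)\in\mathcal H$, and let $w$ be uniform. The linear form $\langle Y,N_1\rangle=\re(w^\dagger B)$ exceeds $\xi/3$ in absolute value with probability at most $2e^{-\Omega(d\xi^2)}$.

For the quadratic form $\langle Y,N_2\rangle=w^\dagger Cw$, write $w=[g']$ with $g'$ a standard complex Gaussian vector. Since $C$ is traceless and $\|C\|\le1$, the variable $g'^\dagger Cg'$ is a combination of independent centered exponential variables whose coefficient vector has norm at most one. Bernstein's inequality gives $\Pr[|g'^\dagger Cg'|>r]\le O(1)e^{-\Omega(r)}$. Also $\|g'\|^2\ge D/2$, except with probability $e^{-\Omega(d)}$. So $|w^\dagger Cw|>\xi/3$ has probability at most $O(1)e^{-\Omega(d\xi)}$.

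Take a $\frac14$-net of the unit sphere of the range of $P$, with at most $9^T$ points. Realize the random subspace as a random rotation of a fixed one, and rotate a fixed $\frac14$-net of at most $9^{T+1}$ points with it. Each rotated point is uniform on the sphere. Passing to the nets loses a factor of at most $4/3$ in $Y$, and at most $2$ in $w$ for a linear or quadratic form. A union bound over pairs of net points completes the proof.
\end{proof}

\begin{lemma}\label{lem:null}
Let $\chi=0$, $\sigma\in(0,\frac12]$, $a>0$, $d\ge6$ and $k\le T\le d/2$. Let $\mathcal U$ be an open subset of the sphere that depends measurably on the first $k$ answers of a strategy, and that always satisfies $\hit(\mathcal U)\le\pi_0$. Then, for $0\le\xi\le1/2$,
\[
\Pr\big[\|P_kN\|\le\xi,\ w\in\mathcal U\big]\le Te^{-D/16}+6^Te^{M\xi^2}\pi_0 .
\]
\end{lemma}
\begin{proof}
Let $f_1,\dots,f_j\in\mathcal H$ be the answers to the adjoint queries among the first $k$. On the sphere, define
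\[
\Phi(w)=\big(\langle f_i,N(w)\rangle\big)_{i\le j}.
\]
The norm of $aN_1+N_2$ does not depend on $w$, so the coordinates of $\Phi$ are polynomials of degree at most two. Let $\mathcal J(w)$ be the normal Jacobian of $\Phi$. It is the product, over $i$, of the distance from the spherical gradient $\nabla\Phi_i$ to the span of the preceding gradients.

\emph{The Jacobian at the true point.}
Condition on $w$. For $h\in\C^D$ with $w^\dagger h=0$, the derivative of $N$ satisfies
\[
\|\mathrm dN(h)\|^2=\frac{a^2+2}{a^2+1-1/D}\,\|h\|^2\ge\|h\|^2 .
\]
These derivatives form a subspace of dimension $2D-2$ that is orthogonal to $N$. Intersect it with the orthogonal complement of $f_1,\dots,f_{i-1}$ and of the forward queries made before $f_i$. The result is a subspace $\mathcal F_i$ of dimension at least $2D-2-T\ge D$.

The map $R_\sigma$ is the identity on $\mathcal F_i$, and $\mathcal F_i$ is orthogonal to $R_\sigma Y$ for every earlier forward query $Y$. So, given the past, the projection $f_i'$ of $f_i$ onto $\mathcal F_i$ is standard Gaussian. Thus $\|f_i'\|^2\ge D/2$, except with probability $e^{-D/16}$.

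Choose $h$ as above with $\mathrm dN(h)=f_i'$. It is orthogonal to the preceding gradients, and $\langle\nabla\Phi_i,h\rangle/\|h\|\ge\|f_i'\|$. Hence
\begin{equation}\label{eq:jac}
\mathcal J(w)\ge(D/2)^{j/2},
\end{equation}
except with probability $Te^{-D/16}$.

\emph{The likelihood ratio.}
We compare with the reference experiment in which the queried matrix $W$ is standard Gaussian and independent of $w$. For fixed $w$, the law of $W_\sigma$ has relative density
\[
\prod_{i\le M}\psi\big((WN)_i\big),\qquad\psi(r)=\sigma^{-1}e^{-(\sigma^{-2}-1)r^2/2}\le\sigma^{-1}e^{-r^2/(4\sigma^2)}.
\]
This product is the same in every orthonormal basis of $\R^M$. Choose a basis that begins with the adjoint query vectors. Given the answers, the first $j$ coordinates of $WN$ equal $\Phi(w)$. The others are independent Gaussian variables of variance $V=1-\|P_kN\|^2$. For such a variable, the expectation of $\psi$ is largest when the mean is zero, and then it equals $(\sigma^2+(1-\sigma^2)V)^{-1/2}\le V^{-1/2}$. When $\|P_kN\|\le\xi\le1/2$, the likelihood ratio of the answers is therefore at most
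\begin{equation}\label{eq:lr}
e^{M\xi^2}\,\sigma^{-j}\exp\big(-\|\Phi(w)\|^2/(4\sigma^2)\big).
\end{equation}

\emph{The volume of a fiber.}
Fix the answers, so that $\Phi$ and $\mathcal U$ are fixed, and suppose $j\ge1$. By Sard's theorem, for almost every $r\in\R^j$ the set $Z_r=\mathcal U\cap\Phi^{-1}(r)$ is empty or a regular level set of codimension $j$ in the sphere. Let $L$ be a uniformly random real subspace of dimension $j+1$. The spherical Crofton formula \cite{howard} states that
\[
\vol(Z_r)=\tfrac12\vol(\mathbb S^{2D-1-j})\;\mathbb E\,\#(Z_r\cap L).
\]
Almost surely the intersection is transversal. Its points are then non-degenerate solutions in $L$ of the $j+1$ equations $\Phi(w)=r$ and $\|w\|^2=1$, each of degree at most two. By B\'ezout's theorem there are at most $2^{j+1}$ of them. There are none unless $L$ meets $\mathcal U$, which has probability at most $\pi_0$ because $j\le T$. Since $\vol(\mathbb S^{2D-1-j})/\vol(\mathbb S^{2D-1})\le(D/\pi)^{j/2}$, we get
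\begin{equation}\label{eq:fiber}
\frac{\vol(Z_r)}{\vol(\mathbb S^{2D-1})}\le2^j(D/\pi)^{j/2}\pi_0 .
\end{equation}

\emph{Combining the estimates.}
Keep the answers fixed. Integrate \eqref{eq:lr}, with respect to the uniform probability measure, over those $w\in\mathcal U$ that satisfy \eqref{eq:jac}. By the coarea formula and \eqref{eq:fiber}, the integral is at most
\[
e^{M\xi^2}(D/2)^{-j/2}\,2^j(D/\pi)^{j/2}\pi_0\int_{\R^j}\sigma^{-j}e^{-\|r\|^2/(4\sigma^2)}\,dr=32^{j/2}e^{M\xi^2}\pi_0 .
\]
For $j=0$ the same bound holds, because the measure of $\mathcal U$ is at most $\hit(\mathcal U)$. Finally, average over the answers under the reference law, use $32^{j/2}\le6^T$, and add the probability that \eqref{eq:jac} fails.
\end{proof}

\end{document}
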